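# Debiasing Non-Smooth Functions of a Mean, and Robust Q-Learning at Finite Expected Cost for Tame Convex Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Q-learning, as introduced by Liu et al. (2022), relies on an unbiased estimator of a nonlinear function of the transition law. Their estimator uses infinitely many samples in expectation. The known repairs either assume smoothness at the unknown model or give up unbiasedness.

We determine exactly which functions $g$ admit an unbiased estimator of $g(\mathbb EX)$ that, at every input law with more than two moments, has finite expected cost and more than two moments. The condition is that countably many closed sets cover the domain, and that $g$ agrees on each with a function whose gradient is Hölder continuous. Kinks, jumps and arbitrary growth are allowed. We then prove that robust Bellman operators on a finite state space meet this condition uniformly in the value function, provided the uncertainty set is jointly convex and definable from arithmetic and the exponential. This covers KL, $\chi^2$, total variation, Wasserstein and $\ell_p$ balls of every radius. The resulting Q-learning algorithm has unbiased updates, uses at most $1+\eta$ simulator calls per update in expectation for any chosen $\eta>0$, and has mean squared error $O(1/t)$. The constants depend on the nominal model, and we show that the variance bound cannot in general be uniform.

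## 1. Introduction

Q-learning works because one transition gives an unbiased, finite-variance estimate of the Bellman operator. This property is lost when the policy must withstand a mismatch between simulator and deployment, since a worst-case expectation is nonlinear in the nominal law. Liu et al. (2022) restored it for Kullback–Leibler (KL) balls with a randomized multilevel Monte Carlo estimator and obtained a convergent model-free algorithm. However, in the parameter range covered by their theorem, a single update has infinite expected cost.

Two obstacles stand in the way of a general repair.

1. **Singular models.** Multilevel estimators achieve finite variance at finite cost by cancelling a linear term. The cancellation is too weak at some nominal laws, for example where the adversary's budget exactly suffices to remove a set of states. At such laws no choice of level probabilities works (Proposition 4.2).
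2. **A moving value function.** Q-learning applies the operator to a new random value function at every step. The variance must be controlled for all of them at once, although the nonlinearity changes with the value function.

The first obstacle arises throughout simulation. It is already present in $\max(\mathbb EX_1,\mathbb EX_2)$, the source of maximization bias in ordinary Q-learning. We therefore ask:

*Which functions of a mean can be estimated without bias at finite variance and finite expected cost, and are robust Bellman operators among them?*

### 1.1. Related Work

Randomized debiasing was developed by McLeish (2011) and Rhee & Glynn (2015); see also Vihola (2018). Blanchet & Glynn (2015) and Blanchet et al. (2019) introduced the antithetic differences that we use. Their results for $g(\mathbb EX)$ assume smoothness near the true mean and a growth bound. Chopin et al. (2024) treat smooth $g$ by series expansion. Kahalé (2019) characterizes square integrability for given randomized sums, whereas we ask when any suitable estimator exists.

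Known negative results restrict the estimator further. The maximum of means has no unbiased estimator from a fixed sample (Blumenthal & Cohen, 1968; van Hasselt, 2013) and no locally asymptotically unbiased one (Hirano & Porter, 2012). Jacob & Thiery (2015) study nonnegative outputs. For binary outputs, Nacu & Peres (2005) and Holtz et al. (2011) relate running time to global smoothness.

Several of our tools are borrowed. Selecting the first closed set that lies near the data comes from Cover (1973) and Dembo & Peres (1994), and is related to Hodges' superefficient estimator. Our converse starts from the stopped score used by Wolfowitz (1947). Definable uncertainty sets were studied by Grand-Clément et al. (2023), and generic regularity in tame optimization by Bolte et al. (2011). The observation that a bounded tame function has large derivatives only on a small set is familiar from Yomdin's (1987) parametrization method.

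### 1.2. Our Contributions

We first characterize the functions of a mean that can be debiased at finite expected cost with a finite moment of order above $r$, for each $r\ge2$ (Theorem 3.3). The converse covers all adaptive procedures. When the condition holds, debiasing is asymptotically free at each fixed law (Theorem 3.2).

Second, we show that every tame convex uncertainty rule on a finite set satisfies the condition, with pieces that do not depend on the value function (Theorem 3.4). This gives robust Q-learning with unbiased updates, finite variance and $1+\eta$ expected calls per update at every nominal model (Theorem 3.5). For finitely supported rewards we also obtain an unbiased estimator of the optimal Q-function itself, even when actions tie (Corollary 3.6).

### 1.3. Comparison with Existing Work

Wang et al. (2023a) obtain finite expected cost for KL balls of radius $\delta$ when $1-e^{-\delta}\le p_\wedge/2$, where $p_\wedge$ is the smallest positive nominal probability. Wang et al. (2023b) treat further uncertainty sets at infinite expected cost. Wang et al. (2024) truncate the levels and accept a bias. Liang et al. (2023) and Jiao & Li (2026) learn auxiliary variables along a trajectory, for Cressie–Read and total variation sets respectively.

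To our knowledge, no earlier estimator is unbiased with finite variance and finite expected cost at every model and radius for KL, $\chi^2$, total variation or Wasserstein balls. We do not improve the explicit dependence on the horizon and state space in those works. Our constants are instance dependent, and we count simulator calls only, not computation.

## 2. Robust Policy Learning with a Simulator

### 2.1. The Nominal Environment

Let $\mathcal S$ and $\mathcal A$ be finite and let $\gamma\in(0,1)$. A simulator call at $(s,a)$ returns a reward with law $\nu_{s,a}$ on $[0,R_{\max}]$ and a next state with law $p_{s,a}$. Write $V_Q(s)=\max_aQ(s,a)$ and let $\Delta_d\subset\mathbb R^d$ be the probability simplex. We encode a draw from $p\in\Delta_d$ as a standard basis vector, so that its mean is $p$. The Euclidean norm is $|\cdot|$.

### 2.2. A General Robust Formulation

An *uncertainty rule* assigns a nonempty compact set $\mathcal U(p)\subset\Delta_d$ to each $p\in\Delta_d$. Its robust value is
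$$\sigma(p,v)=\min_{\mu\in\mathcal U(p)}\mu\cdot v .$$

**Definition 2.1.** A subset of Euclidean space is *tame* if it is defined by a first-order formula over the reals using constants, $+$, $\times$, $<$ and $\exp$. A function is tame if its graph is. A rule is tame, or convex, if $\{(p,\mu):\mu\in\mathcal U(p)\}$ is.

KL, reverse KL, $\chi^2$, Cressie–Read, Hellinger and total variation balls are tame and convex. So are Wasserstein balls for any ground metric, $\ell_p$ balls, kernel mean discrepancy balls, and finite intersections of these.

**Assumption 2.2.** Transitions are perturbed by a tame convex rule. The worst-case mean reward $R^{\rm rob}(s,a)$ is of one of two kinds:

- **(R1)** Rewards lie in a known finite set, and their law is perturbed by a tame convex rule.
- **(R2)** The law $\nu_{s,a}$ is arbitrary and is perturbed within a KL ball of radius $\delta>0$.

The setting of Liu et al. (2022) is (R2) with KL transitions. The operator
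$$\mathcal T(Q)(s,a)=R^{\rm rob}(s,a)+\gamma\,\sigma(p_{s,a},V_Q)$$
is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $Q^*$ is the optimal robust Q-function (Iyengar, 2005).

### 2.3. Estimators and Atlases

Fix any $\Theta\subset\mathbb R^d$ and a family of functions $g_v:\Theta\to\mathbb R$. The family may have a single member. An *estimator* observes independent auxiliary randomness and i.i.d. vectors $X_1,X_2,\dots$, stops at a stopping time $N$, and returns a real number $Z$ determined by what it has seen.

**Definition 2.3.** Estimators $(N_v,Z_v)$ are *$r$-valid* at a law with mean $\theta\in\Theta$ if
$$\mathbb EZ_v=g_v(\theta)\ \text{ for all }v,\qquad \sup_v\mathbb EN_v<\infty,\qquad \sup_v\mathbb E|Z_v|^q<\infty$$
for some $q>r$, which may depend on the law.

For $\beta\in(0,1]$, let $\|f\|_{1,\beta}$ be the sum of $\sup|f|$, $\sup|\nabla f|$ and the $\beta$-Hölder constant of $\nabla f$ on $\mathbb R^d$.

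**Definition 2.4.** An *atlas* for $(g_v)$ consists of compact sets $K_1,K_2,\dots$ covering $\Theta$, exponents $\beta_m\in(0,1]$, and functions $g_{m,v}:\mathbb R^d\to\mathbb R$ such that
$$g_{m,v}=g_v\ \text{ on }K_m\cap\Theta,\qquad B_m:=\sup_v\|g_{m,v}\|_{1,\beta_m}<\infty .$$

We call the $K_m$ *pieces*. By inserting empty pieces carrying the zero function, we may assume $B_m\le m$.

## 3. Unbiased Q-Learning in Robust RL

### 3.1. Review of Multilevel Debiasing

Let $G_k$ be an estimate computed from $2^k$ samples. From $2^{k+1}$ samples, form
$$D_k=G_{k+1}(\text{all})-\tfrac12G_k(\text{first half})-\tfrac12G_k(\text{second half}).\tag{1}$$
If level $J=k$ is drawn with probability $\pi_k$, the expectation of $G_0+D_J/\pi_J$ telescopes. Finite variance and finite expected cost require
$$\sum_k\mathbb ED_k^2/\pi_k<\infty\quad\text{and}\quad\sum_k\pi_k2^k<\infty.\tag{2}$$
Liu et al. (2022) take $G_k$ to be the plug-in estimate. At a kink, $\mathbb ED_k^2$ has order $2^{-k}$ and the two requirements conflict.

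### 3.2. Debiasing with an Atlas

We change $G_k$ so that, with high probability, the three terms of (1) use the same smooth function. That function needs to be correct only at the true mean.

**Definition 3.1.** Fix an atlas, an integer $j\ge0$ and $\eta\in(0,1]$. Put $\rho_k=1/(k+1)$. For a block of $2^k$ samples with average $\bar X$, let $m$ be the least index satisfying
$$m\le k+1,\qquad \operatorname{dist}(\bar X,K_m)\le\rho_k .$$
Set $G_k=g_{m,v}(\bar X)$, or $G_k=0$ if there is no such index. Independently of the samples, draw $J=k$ with probability
$$\pi_k=\frac{\eta\,2^{j-k-1}}{(k-j+1)(k-j+2)},\qquad k\ge j,$$
and draw no level with the remaining probability. Return
$$Z_v=G_j(X_1,\dots,X_{2^j})+D_J/\pi_J,\tag{3}$$
where the second term is zero if no level was drawn.

The expected number of samples is at most
$$2^j+\sum_{k\ge j}\pi_k2^{k+1}=(1+\eta)2^j.\tag{4}$$

For Q-learning we take $j=0$ and $g_v=\sigma(\cdot,v)$ with $\|v\|_\infty\le1$. We set $\widehat\sigma(V)=\|V\|_\infty Z_{V/\|V\|_\infty}$ and $\widehat\sigma(0)=0$. Under (R1), the reward estimate $\widehat R$ is the same construction applied to the vector of reward values. Under (R2), it is (3) with the $G_k$ of Appendix E.

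**Algorithm 1** Robust Q-Learning with an Atlas

> **Input:** $\eta\in(0,1]$ and step sizes $\alpha_t\in(0,1]$. Set $Q_1=0$.
>
> **For** $t=1,2,\dots$ and every $(s,a)$:
> 1. Draw the level as in Definition 3.1 with $j=0$.
> 2. Make $2^{J+1}$ simulator calls at $(s,a)$, or one call if no level was drawn.
> 3. Compute $\widehat R$ and $\widehat\sigma(V_{Q_t})$ from these calls.
> 4. Set $Q_{t+1}(s,a)=(1-\alpha_t)Q_t(s,a)+\alpha_t\big(\widehat R+\gamma\widehat\sigma(V_{Q_t})\big)$.

The atlas depends only on the uncertainty rule, so the algorithm needs no information about the nominal model.

### 3.3. Theoretical Guarantees

We begin with the estimator.

**Theorem 3.2.** *Let $(g_v)$ have an atlas. Suppose $\mathbb EX=\theta\in\Theta$ and $\mathbb E|X|^{\bar q}<\infty$ for some $\bar q>2$. Let $m_*$ index the first piece containing $\theta$.*

1. *The estimator (3) is unbiased. Moreover, $\sup_v\mathbb E|Z_v|^q<\infty$ whenever $2\le q<\bar q$ and $\beta_{m_*}>1-2/q$.*
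2. *Take $n=2^j$ and $\eta=1/(j+1)$. As $j\to\infty$, the expected cost is $(1+o(1))n$, and*
$$Z_v=g_v(\theta)+\nabla g_{m_*,v}(\theta)\cdot(\bar X_n-\theta)+o(n^{-1/2})\quad\text{in }L^2.$$

The proof is in Appendix B. Part 2 gives a centered normal limit even at a kink or a jump. If $\Theta$ is open, almost every $\theta$ is a density point of its first piece. At such a point $\nabla g_{m_*,v}=\nabla g_v$ whenever the latter exists, so the limiting variance is that of the plug-in estimate.

The next theorem shows that no other procedure can debias more functions.

**Theorem 3.3.** *For any $\Theta\subset\mathbb R^d$, any family $(g_v)$ and any $r\ge2$, the following are equivalent.*

- *(a) There are estimators that are $r$-valid at every law with mean in $\Theta$ and a finite moment of some order above $r$.*
- *(b) There are estimators that are $r$-valid at $\mathcal N(\theta,I)$ for every $\theta\in\Theta$.*
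- *(c) The family has an atlas with $\beta_m>1-2/r$ for all $m$.*

*If $\Theta=\Delta_d$, they are also equivalent to:*

- *(d) There are estimators that are $r$-valid at every law on the $d$ standard basis vectors.*

Theorem 3.2 gives (c)⇒(a), and (a) implies both (b) and (d). The converses are proved in Appendix C. The parameters at which cost and moments are below a given bound form a relatively closed set. On that set, a stopped likelihood ratio yields a Taylor expansion of $g_v$, and Whitney's theorem turns the expansion into a smooth extension.

We now verify (c) for robust values.

**Theorem 3.4.** *Each of the following families has an atlas with all $\beta_m=1$:*

1. *any finite family of tame functions on a common domain;*
2. *the family $\{\sigma(\cdot,v):\|v\|_\infty\le1\}$ on $\Delta_d$, for any tame convex rule.*

Part 1 follows from cell decomposition. In part 2 the pieces must not move with $v$. Convexity bounds the curvature of $\sigma(\cdot,v)$ from below. For the upper bound, select at each $p$ a value vector of large curvature, together with its worst-case law. This selection must itself have large curvature. Being bounded and tame, it can do so only on a small set. Appendix D gives the details.

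**Theorem 3.5.** *Under Assumption 2.2, the following hold for every nominal model. The constant $C$ depends on the model, the uncertainty sets, $\gamma$ and $\eta$.*

1. *Each update of Algorithm 1 uses at most $1+\eta$ calls in expectation. For every $Q$, the target $\widehat R+\gamma\widehat\sigma(V_Q)$ has mean $\mathcal T(Q)(s,a)$, variance at most $C(1+\|Q\|_\infty^2)$, and finite moments of all orders.*
2. *If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $Q_t\to Q^*$ almost surely.*
3. *If $\alpha_t=1/(1+(1-\gamma)(t-1))$, then $\mathbb E\|Q_t-Q^*\|_\infty^2\le C/t$.*

*Proof.* Part 1 follows from (4), Theorems 3.2 and 3.4, positive homogeneity of $\sigma(p,\cdot)$, and Appendix E.

For the rest we use a smooth Lyapunov function, following Chen et al. (2020). Put $c=\frac34(1-\gamma)$ and choose $\ell\ge2$ with $\gamma(|\mathcal S||\mathcal A|)^{1/\ell}\le1-c$. With $x_t=Q_t-Q^*$, we have $\|\mathcal T(Q_t)-Q^*\|_\ell\le(1-c)\|x_t\|_\ell$. Every centered random vector $\xi$ satisfies
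$$\mathbb E\|x+\xi\|_\ell^2\le\|x\|_\ell^2+(\ell-1)\mathbb E\|\xi\|_\ell^2 .$$
Part 1 therefore gives
$$\mathbb E\big[\|x_{t+1}\|_\ell^2\mid Q_1,\dots,Q_t\big]\le\big((1-c\alpha_t)^2+C\alpha_t^2\big)\|x_t\|_\ell^2+C\alpha_t^2 .$$
By the theorem of Robbins & Siegmund (1971), almost surely $\|x_t\|_\ell^2$ converges and $\sum\alpha_t\|x_t\|_\ell^2<\infty$. The limit must be zero, which proves part 2.

For the step sizes of part 3, $e_t=\mathbb E\|x_t\|_\ell^2$ satisfies $e_{t+1}\le(1-\frac5{4t})e_t+Ct^{-2}$ for large $t$. Induction gives $e_t\le C'/t$ for a large enough $C'\ge4C$. □

The fixed point can also be debiased directly. A *sweep* is one simulator call at every state-action pair.

**Corollary 3.6.** *Suppose rewards lie in a known finite set and both uncertainty rules are tame, not necessarily convex. For $n=2^j$ there is an estimator $\widehat Q_n$ that uses $(1+o(1))n$ sweeps in expectation and has the following properties at every nominal model: $\mathbb E\widehat Q_n=Q^*$, all moments are finite, and $\sqrt n(\widehat Q_n-Q^*)$ has a centered, possibly degenerate, Gaussian limit.*

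*Proof.* One sweep is a bounded random vector whose mean is the nominal model. The equation $Q=\mathcal T(Q)$ is a tame condition with a unique solution, so $Q^*$ is a tame function of that mean. Apply Theorems 3.4(1) and 3.2. □

Taking $\mathcal U(p)=\{p\}$ covers ordinary MDPs, with no assumption on action gaps.

## 4. Examples

For $g(\theta)=\max_i\theta_i$ on a cube, the pieces are the closed sets on which a given coordinate is maximal. The estimator reports the sample mean of the first coordinate that is nearly maximal. At a tie it eventually keeps choosing the same coordinate, and then $D_k=0$. The plug-in estimate keeps switching between the tied coordinates.

For polyhedral rules, which include total variation and Wasserstein balls, the dependence on the nominal law can be made polylogarithmic.

**Proposition 4.1.** *Suppose the graph of $\mathcal U$ is a polytope. Then $\Delta_d$ is a union of finitely many polytopes $K_m$ on each of which every $\sigma(\cdot,v)$ is affine. Let $h(p)$ be the minimum of $1$ and the positive distances $\operatorname{dist}(p,K_m)$. There is an unbiased estimator with expected cost at most $1+\eta$ and*
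$$\sup_{\|v\|_\infty\le1}\mathsf{Var}(Z_v)\le C\eta^{-1}\log^4\big(2/h(p)\big),$$
*where $C$ depends only on the rule.*

Two next states suffice to show the limits of these results. Fix $v=(0,1)$, identify a law with the mass $p$ of the second state, and write $c(p)$ for its robust value.

**Proposition 4.2.**

1. *Consider a KL ball at $p=1-e^{-\delta}$, or a total variation ball at $p=\delta\in(0,1)$. The plug-in multilevel estimator has infinite variance for every choice of positive level probabilities with finite expected cost.*
2. *For total variation, no estimator is unbiased with bounded variance and bounded expected cost throughout a neighborhood of $p=\delta$.*
3. *There is a convex rule, necessarily not tame, for which no estimator is unbiased with finite variance and finite expected cost at every $p$.*

Thus the estimator has to change, the variance bound cannot always be uniform, and tameness cannot simply be dropped. Both propositions are proved in Appendix F.

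## 5. Conclusion

A function of a mean can be debiased at finite expected cost, with more than two moments, exactly when it has an atlas. Tame convex uncertainty rules have one atlas for all value functions. Robust Q-learning for these rules can therefore keep unbiased updates at nearly one sample per update.

Two questions remain. At exactly two moments, we have a sufficient condition (Theorem 3.2) and a necessary one in one dimension (Lemma C.2), but no equivalence. It would also be useful to have computationally efficient atlases with explicit constants for the common non-polyhedral divergences.

## References

Billera, L. J. and Sturmfels, B. Fiber polytopes. *Annals of Mathematics*, 135, 1992.

Blanchet, J. H. and Glynn, P. W. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Blanchet, J. H., Glynn, P. W., and Pei, Y. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

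Blumenthal, S. and Cohen, A. Estimation of the larger of two normal means. *Journal of the American Statistical Association*, 63, 1968.

Bolte, J., Daniilidis, A., and Lewis, A. S. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36, 2011.

Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.

Chopin, N., Crucinio, F. R., and Singh, S. S. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

Cover, T. M. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1, 1973.

Dembo, A. and Peres, Y. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

Grand-Clément, J., Petrik, M., and Vieille, N. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.

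Hirano, K. and Porter, J. R. Impossibility results for nondifferentiable functionals. *Econometrica*, 80, 2012.

Holtz, O., Nazarov, F., and Peres, Y. New coins from old, smoothly. *Constructive Approximation*, 33, 2011.

Hu, Z. and Hong, L. J. Kullback–Leibler divergence constrained distributionally robust optimization. *Optimization Online*, 2013.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

Jacob, P. E. and Thiery, A. H. On nonnegative unbiased estimators. *Annals of Statistics*, 43, 2015.

Jiao, Y. and Li, G. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656, 2026.

Kahalé, N. Optimal unbiased estimators via convex hulls. arXiv:1909.02876, 2019.

Liang, Z., Ma, X., Blanchet, J., Zhang, J., and Zhou, Z. Single-trajectory distributionally robust reinforcement learning. arXiv:2301.11721, 2023.

Liu, Z., Bai, Q., Blanchet, J., Dong, P., Xu, W., Zhou, Z., and Zhou, Z. Distributionally robust Q-learning. *ICML*, 2022.

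McLeish, D. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17, 2011.

Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

Nagaev, S. V. Large deviations of sums of independent random variables. *Annals of Probability*, 7, 1979.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

Stein, E. M. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

van Hasselt, H. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

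Vihola, M. Unbiased estimators and multilevel Monte Carlo. *Operations Research*, 66, 2018.

Wang, S., Si, N., Blanchet, J., and Zhou, Z. A finite sample complexity bound for distributionally robust Q-learning. *AISTATS*, 2023a.

Wang, Y., Velasquez, A., Atia, G., Prater-Bennette, A., and Zou, S. Model-free robust average-reward reinforcement learning. *ICML*, 2023b.

Wang, Y., Zou, S., and Wang, Y. Model-free robust reinforcement learning with sample complexity analysis. *UAI*, 2024.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

Wolfowitz, J. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18, 1947.

Yomdin, Y. Volume growth and entropy. *Israel Journal of Mathematics*, 57, 1987.

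## A. Technical Lemmas

We use three published results.

**Lemma A.1** (Fuk–Nagaev inequality; Nagaev, 1979, applied coordinatewise). *If $\mathbb E|X|^w<\infty$ with $w>2$, there are $C,c>0$ such that for all $n\ge1$ and $t>0$,*
$$\mathbb P(|\bar X_n-\mathbb EX|>t)\le C\big(n^{1-w}t^{-w}+e^{-cnt^2}\big).$$

**Lemma A.2** (Whitney extension; Stein, 1970, Chapter VI). *Let $F\subset\mathbb R^d$ and $\beta\in(0,1]$. Suppose $g:F\to\mathbb R$ and $A:F\to\mathbb R^d$ are bounded by $B$ and satisfy, for all $x,y\in F$,*
$$|g(y)-g(x)-A(x)\cdot(y-x)|\le B|y-x|^{1+\beta},\qquad|A(y)-A(x)|\le B|y-x|^\beta.$$
*Then $g$ extends to $\mathbb R^d$ with $\|g\|_{1,\beta}\le C_{d,\beta}B$.*

The lemma is usually stated for closed $F$. Its hypotheses pass to the closure by continuity.

**Lemma A.3** (Wilkie, 1996; van den Dries, 1998). *Tame sets form an o-minimal structure. In particular:*

1. *A tame set splits into finitely many cells on which given tame functions are $C^2$. A $k$-dimensional cell is $\varphi(O)$, where $O\subset\mathbb R^k$ is tame and open, $\varphi$ is tame and $C^2$, and $\varphi^{-1}$ is a coordinate projection.*
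2. *A tame subset of $\mathbb R^k$ with empty interior has dimension below $k$ and measure zero. Tame maps do not increase dimension. A tame map is defined and $C^2$ near almost every point of its domain.*
3. *A tame family of nonempty sets has a tame selection.*
4. *The members of a tame family of subsets of $\mathbb R$ have a bounded number of connected components.*

## B. Proof of Theorem 3.2

Constants may depend on the law of $X$, the atlas and $q$, but not on $v$, $j$, $k$ or $\eta$. Write $\beta=\beta_{m_*}$ and $B=B_{m_*}$. For a block of size $n=2^k$, put $W=|\bar X-\theta|$ and define $E_k$ by
$$G_k=g_v(\theta)+\nabla g_{m_*,v}(\theta)\cdot(\bar X-\theta)+E_k.\tag{5}$$
We claim that, for $q$ as in the theorem and some $\kappa>0$,
$$\mathbb E|E_k|^q\le C\,2^{-k(q-1+\kappa)}.\tag{6}$$

Since $|G_k|\le k+1$, we always have $|E_k|\le k+1+B+BW$. It is therefore enough to prove (6) for large $k$.

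The finitely many pieces before $K_{m_*}$ are at distance at least some $h>0$ from $\theta$. Take $k$ so large that $k+1\ge m_*$ and $2\rho_k<h$. On $\{W\le\rho_k\}$, the piece $K_{m_*}$ qualifies and no earlier piece does, so $|E_k|\le BW^{1+\beta}$. On $\{W>\rho_k\}$, the crude bound gives $|E_k|\le C(k+1)^2W$.

Choose $w$ with $q<w<\min\{\bar q,(1+\beta)q\}$. Integrating Lemma A.1 gives
$$\mathbb E\big[W^{(1+\beta)q};W\le1\big]\le C\big(n^{1-w}+n^{-(1+\beta)q/2}\big),$$
$$\mathbb E[W^q;W>\rho_k]\le C\big(n^{1-w}\rho_k^{q-w}+e^{-cn\rho_k^2/2}\big).$$
Both $w-1$ and $(1+\beta)q/2$ exceed $q-1$, the latter because $\beta>1-2/q$. Powers of $k+1$ are absorbed by decreasing $\kappa$. This proves (6).

The constant and linear terms of (5) cancel in (1). Hence $D_k$ also satisfies (6), and
$$\mathbb E|D_J/\pi_J|^q=\sum_{k\ge j}\pi_k^{1-q}\,\mathbb E|D_k|^q\le C\eta^{1-q}2^{-j(q-1+\kappa)}\sum_{i\ge0}(i+2)^{2q-2}2^{-i\kappa}.\tag{7}$$
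The last sum is finite, which proves the moment bound.

The value $q=2$ is always allowed, so $Z_v$ is integrable and
$$\mathbb EZ_v=\mathbb EG_j+\sum_{k\ge j}(\mathbb EG_{k+1}-\mathbb EG_k)=\lim_k\mathbb EG_k=g_v(\theta).$$
Finally, the remainder in part 2 is $E_j+D_J/\pi_J$. By (6) and (7) with $q=2$, its second moment is $O((j+1)2^{-j(1+\kappa)})=o(2^{-j})$. □

## C. Proof of Theorem 3.3

Let $\mathbb P_\theta$ denote sampling from $\mathcal N(\theta,I)$. Fix one estimator $(N,Z)$, numbers $q\ge2$ and $M\ge1$, and a set $F$ on which
$$\mathbb E_\theta Z=g(\theta),\qquad\mathbb E_\theta N\le M,\qquad\mathbb E_\theta|Z|^q\le M.\tag{8}$$
Put $S_t=\sum_{i\le t}(X_i-\theta)$ and $A(\theta)=\mathbb E_\theta[ZS_N]$. Wald's identity gives $\mathbb E_\theta|S_N|^2=d\,\mathbb E_\theta N$. Thus $g$ and $A$ are bounded on $F$. Constants below depend only on $d$, $q$ and $M$.

**Lemma C.1.** *If $q>2$, then $(g,A)$ satisfies the hypotheses of Lemma A.2 on $F$ with $\beta=1-2/q$.*

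*Proof.* Let $\theta,\theta'\in F$, $u=\theta'-\theta$ and $h=|u|$. By boundedness we may assume $0<h\le1$. Norms of random variables refer to $\mathbb P_\theta$. Define
$$L_t=e^{u\cdot S_t-th^2/2},\qquad T=\inf\{t:|L_t-1|>\tfrac12\},\qquad\tau=N\wedge T,\qquad H=\{N<T\}.$$
On $\{t\le\tau\}$, the conditional variance of $L_t-L_{t-1}$ is $L_{t-1}^2(e^{h^2}-1)\le5h^2$. Therefore
$$\mathbb E_\theta(L_\tau-1)^2=(e^{h^2}-1)\,\mathbb E_\theta\sum_{t=1}^{\tau}L_{t-1}^2\le5Mh^2.\tag{9}$$
On $H^c$, both $1$ and $L_\tau$ are at most $6(L_\tau-1)^2$. The event $H^c$ is determined at time $\tau$, which is finite under both laws. A change of measure gives
$$\max\{\mathbb P_\theta(H^c),\mathbb P_{\theta'}(H^c)\}\le6\,\mathbb E_\theta[(L_\tau-1)^2;H^c]\le Ch^2.\tag{10}$$
We also use Hölder's inequality in the form
$$|\mathbb E_\theta[ZY]|\le\|Z\|_q\,\|Y\|_1^{1-2/q}\,\|Y\|_2^{2/q}.\tag{11}$$

*The Taylor remainder.* Put $Y=(L_N-1-u\cdot S_N)\mathbb 1_H$. Then
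$$g(\theta')-g(\theta)-A(\theta)\cdot u=\mathbb E_\theta[ZY]+\mathbb E_{\theta'}[Z;H^c]-\mathbb E_\theta[Z;H^c]-\mathbb E_\theta[Z\,u\cdot S_N;H^c].$$
By (10) and Hölder's inequality, each of the last three terms is $O(h^{2-2/q})$.

For $|x-1|\le\frac12$ we have $|x-1-\log x|\le(x-1)^2$. Hence $|Y|\le(L_\tau-1)^2+Nh^2/2$ and $\|Y\|_1\le Ch^2$. By (9) and Wald's identity, $\|Y\|_2\le Ch$. Now (11) bounds the first term by $Ch^{2-2/q}$.

*The gradient.* Put $S_N'=S_N-Nu$ and $Y'=(L_NS_N'-S_N)\mathbb 1_H$. Then
$$A(\theta')-A(\theta)=\mathbb E_\theta[ZY']+\mathbb E_{\theta'}[ZS'_N;H^c]-\mathbb E_\theta[ZS_N;H^c].$$
The last two terms are $O(h^{1-2/q})$, by (10), Wald's identity under each law, and Hölder's inequality.

Writing $Y'=((L_N-1)S_N-L_NNu)\mathbb 1_H$ shows that $\|Y'\|_1\le Ch$. Also
$$\mathbb E_\theta[L_N^2|S'_N|^2;H]\le\tfrac32\,\mathbb E_{\theta'}|S'_N|^2\le C,$$
so $\|Y'\|_2\le C$. By (11), the first term is $O(h^{1-2/q})$. □

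**Proof of (b)⇒(c).** For an integer $M$ and a rational $q>r$, let $F_{M,q}$ be the set of $\theta\in\Theta$ with $|\theta|\le M$ at which (8) holds for every $v$. These countably many sets cover $\Theta$.

On $\Theta$ we have
$$\mathbb E_\theta N=\sum_{t\ge0}\mathbb P_\theta(N>t),\qquad\mathbb E_\theta|Z|^q=\sup_t\mathbb E_\theta\big[|Z|^q\wedge t;\,N\le t\big].$$
Each term on the right is the expectation of a bounded function of the auxiliary randomness and finitely many samples, so it is continuous in $\theta$. Both left sides are therefore lower semicontinuous, and $F_{M,q}$ is relatively closed in $\Theta$.

Its closure $K$ is compact and satisfies $K\cap\Theta=F_{M,q}$. Lemmas C.1 and A.2 extend each $g_v$ from $F_{M,q}$, with exponent $1-2/q>1-2/r$ and a norm bound independent of $v$. These pieces form an atlas.

**Proof of (d)⇒(c).** Vertices of $\Delta_d$ are one-point pieces. Consider a face with $k+1\ge2$ vertices. Given a draw from $\mathcal N(\theta,I_k)$, output the index of its first positive coordinate, or $k+1$ if there is none. The output has law $\psi(\theta)$, where
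$$\psi_i(\theta)=\Phi(\theta_i)\prod_{l<i}(1-\Phi(\theta_l)),\qquad i\le k,$$
and $\Phi$ is the standard normal distribution function. The map $\psi$ is a smooth diffeomorphism from $\mathbb R^k$ onto the relative interior of the face.

Thus $(g_v\circ\psi)$ satisfies (b) and has an atlas as in (c). Map its pieces forward by $\psi$. Compose its functions with $\psi^{-1}$, multiply by smooth cutoffs, and extend them to be constant in directions orthogonal to the face. These operations preserve the exponents and the uniformity in $v$. Taking all faces gives (c). □

The same argument gives a necessary condition at $q=2$.

**Lemma C.2.** *If $d=1$ and (8) holds with $q=2$ on an open interval, then $g$ is differentiable there.*

*Proof.* Fix $\theta$, let $u\to0$, and put $Y_u=(L_\tau-1)/u$. Almost surely, $H$ holds for all small $u$ and $Y_u\to S_N$. By (9) and dominated convergence, $\mathbb E_\theta Y_u^2\to\mathbb E_\theta N=\mathbb E_\theta S_N^2$. Hence $Y_u\to S_N$ in $L^2$, and $\mathbb E_\theta[Y_u^2;H^c]\to0$.

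Both probabilities in (10) are then $o(u^2)$. By the Cauchy–Schwarz inequality,
$$\frac{g(\theta+u)-g(\theta)}u=\mathbb E_\theta[ZY_u;H]+o(1)\longrightarrow A(\theta).\qquad\square$$

## D. Proof of Theorem 3.4

For a $k$-dimensional cell $\varphi(O)$, write $F(x,v)=g_v(\varphi(x))$. Call $x\in O$ *regular* if, on some open ball around $x$, the functions $F(\cdot,v)$ are uniformly bounded and have uniformly Lipschitz gradients.

Each regular point yields a piece. Take a smaller closed ball $\bar B$ around it and a smooth cutoff $\chi$ that equals one on $\bar B$ and is supported in the larger ball. Let $\mathrm{pr}$ be the coordinate projection inverting $\varphi$. The functions
$$p\mapsto\chi(\mathrm{pr}\,p)\,F(\mathrm{pr}\,p,v)$$
agree with $g_v$ on $\varphi(\bar B)$ and are uniformly bounded in $\|\cdot\|_{1,1}$. Countably many such pieces cover the image of the regular points. A zero-dimensional cell is itself a piece.

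**Part 1.** Choose cells on which all the functions are $C^2$. Every point is then regular.

**Part 2.** We show by induction on dimension that every tame subset of $\Delta_d$ is covered by countably many pieces. Split the set into cells, each contained in the relative interior of one face. Fix a cell $\varphi(O)$ of dimension $k\ge1$, so that $F(x,v)=\sigma(\varphi(x),v)$ for $v\in[-1,1]^d$.

Regularity is a first-order condition, so the regular points form a tame set. It suffices to prove that they are dense in $O$. The remaining points then have dimension below $k$, and the induction hypothesis covers their image. Fix a bounded open box $B$ whose closure lies in $O$. We will find a regular point in $B$.

*Step 1: a lower bound on curvature.* The rule is convex, so $\sigma(\cdot,v)$ is convex. It is also bounded by one. On the compact set $\varphi(\bar B)$, which lies in the relative interior of a face, its subgradients relative to that face are therefore bounded uniformly in $v$. If $\xi$ is such a subgradient at $\varphi(x)$, then for $y\in B$,
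$$F(y,v)\ge F(x,v)+\xi\cdot(\varphi(y)-\varphi(x))\ge F(x,v)+\xi\cdot D\varphi(x)(y-x)-\tfrac\lambda2|y-x|^2,$$
where $\lambda$ does not depend on $x$, $y$ or $v$. Thus $F(\cdot,v)+\frac\lambda2|\cdot|^2$ is convex on $B$. In particular, $F(\cdot,v)$ is continuous.

*Step 2: large curvature is rare.* For $i\le k$ and $t>0$, let $E_{i,t}$ be the set of $x\in B$ for which some $v\in[-1,1]^d$ satisfies
$$\limsup_{h\to0}\frac{F(x+he_i,v)+F(x-he_i,v)-2F(x,v)}{h^2}>t.\tag{12}$$
By Lemma A.3(3), choose such a vector $v_t(x)$ and a minimizer $\mu_t(x)\in\mathcal U(\varphi(x))$ of $\mu\cdot v_t(x)$, both tame jointly in $(x,t)$.

For almost every $x\in E_{i,t}$, the map $\mu_t$ is defined and $C^2$ near $x$. For $y$ near such an $x$, feasibility of $\mu_t(y)$ gives
$$F(y,v_t(x))\le\mu_t(y)\cdot v_t(x),$$
with equality at $y=x$. Together with (12), this implies $\partial_i^2\mu_t(x)\cdot v_t(x)>t$. Hence $|\partial_i^2\mu_{t,l}(x)|>t/d$ for some coordinate $l$.

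Fix $l$, and consider the points at which $\mu_t$ is locally $C^2$ and this last inequality holds. By Lemma A.3(4), they meet each line parallel to $e_i$ in at most $C_0$ intervals, where $C_0$ does not depend on $t$ or the line. On each interval the second derivative has constant sign, while $0\le\mu_{t,l}\le1$. The interval therefore has length at most $\sqrt{8d/t}$. By Fubini's theorem, $E_{i,t}$ has measure $O(t^{-1/2})$.

*Step 3: a regular box.* For large $t$, the tame set $B\setminus\bigcup_iE_{i,t}$ has positive measure, so it contains an open box $B'$. Fix $v$. Along lines in $B'$ parallel to $e_i$, the continuous function $tx_i^2/2-F(x,v)$ has nonnegative lower symmetric second derivative everywhere. By Schwarz's criterion it is convex along those lines.

The Hessian $\mathsf H$ of any mollification of $F(\cdot,v)$ inside $B'$ thus satisfies $\mathsf H_{ii}\le t$. By Step 1 it also satisfies $\mathsf H+\lambda I\succeq0$. Hence $\|\mathsf H\|\le k(t+\lambda)$. Passing to the limit, $\nabla F(\cdot,v)$ is Lipschitz on $B'$ with this constant, which does not depend on $v$. Every point of $B'$ is regular. □

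## E. Arbitrary Rewards under KL Uncertainty

Let $\nu$ be a law on $[0,R_{\max}]$ with essential infimum $x_0$. By Hu & Hong (2013, Theorem 1 and Proposition 2), its robust mean is
$$R(\nu)=\sup_{\alpha>0}f_\nu(\alpha),\qquad f_\nu(\alpha)=-\alpha\log\int e^{-x/\alpha}\,d\nu(x)-\alpha\delta,$$
and the supremum is attained at some $\alpha^*>0$ if $\nu\{x_0\}<e^{-\delta}$.

For a block of size $n=2^k$ with empirical law $\widehat\nu$, let $G_k$ be the sample minimum if that value has empirical mass at least $e^{-\delta}-\rho_k$. Otherwise let $G_k=R(\widehat\nu)$.

We show that $G_k$ is the sum of $R(\nu)$, the sample average of a bounded centered function, and a remainder that is $O(1/n)$ in every $L^q$. This is (5)–(6) with $\kappa=1$, so the rest of Appendix B gives unbiasedness and all moments. Since $G_k$ is bounded, we may ignore events whose probability decays faster than every power of $n$.

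- **Case $\nu\{x_0\}\ge e^{-\delta}$.** The point mass at $x_0$ lies in the KL ball, so $R(\nu)=x_0$. By Hoeffding's inequality, $G_k=x_0$ outside a negligible event.

- **Case $\nu\{x_0\}<e^{-\delta}$.** Choose $x_1>x_0$ with $0<\nu[0,x_1]<e^{-\delta}$. Hoeffding's inequality for this interval shows that $G_k=R(\widehat\nu)$ outside a negligible event. Let $W$ be the Kolmogorov distance between $\widehat\nu$ and $\nu$. Integration by parts gives $\|f_{\widehat\nu}-f_\nu\|_{C^2[\alpha^*/2,\,2\alpha^*]}\le CW$. Both functions are concave, and $f_\nu''(\alpha^*)<0$ because $\nu$ is not a point mass. For small $W$, the maximizer of $f_{\widehat\nu}$ is therefore within $CW$ of $\alpha^*$, and
$$R(\widehat\nu)=f_{\widehat\nu}(\alpha^*)+O(W^2)=R(\nu)-\alpha^*\frac{\int e^{-x/\alpha^*}d(\widehat\nu-\nu)}{\int e^{-x/\alpha^*}d\nu}+O(W^2).$$
  The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(W>t)\le2e^{-2nt^2}$ completes the proof. □

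## F. Proofs for Section 4

**Proof of Proposition 4.1.** The pieces come from the chamber decomposition of a polytope projection (Billera & Sturmfels, 1992), which we recall. Write $\mathcal U(p)=\{\mu:A\mu\le b+A'p\}$. Every vertex has the form $\mu_I(p)=A_I^{-1}(b+A'p)_I$ for a nonsingular subsystem $I$.

Finitely many hyperplanes split $\Delta_d$ into relatively open convex cells on which the set of feasible $\mu_I(p)$ has constant indices. On such a cell, $\sigma(\cdot,v)$ is a minimum of affine functions and is also convex. It therefore equals one of the functions $\mu_I(\cdot)\cdot v$. The equality extends to the closure: feasibility gives $\le$, and convexity gives $\ge$.

Use these closures and affine functions in Definition 3.1, with $j=0$, no restriction on $m$, and $\rho_k=3\sqrt{(k+1)2^{-k}}$. The slopes are bounded by some $B$ depending only on the rule. Thus $\sigma(\cdot,v)$ is $B$-Lipschitz and the $G_k$ are uniformly bounded.

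Since $\mathbb E|\bar X-p|\le2^{-k/2}$, McDiarmid's inequality gives $\mathbb P(|\bar X-p|>\rho_k)\le4^{-k}$. Outside this event, the selected piece contains a point within $\rho_k$ of $\bar X$ and within $2\rho_k$ of $p$. Hence $|G_k-\sigma(p,v)|\le3B\rho_k$, and $\mathbb ED_k^2\le C(k+1)2^{-k}$ for all $k$.

Once $2\rho_k<h(p)$, all three blocks select the first piece containing $p$, except with probability $O(4^{-k})$. When they do, $D_k=0$. Thus $\mathbb ED_k^2\le C4^{-k}$ for all $k\ge k_0$, where $k_0=O(\log(2/h(p)))$. Summing $\mathbb ED_k^2/\pi_k$ gives $O(\eta^{-1}k_0^4)$. Unbiasedness follows by telescoping. □

**Proof of Proposition 4.2.** *Part 1.* Let $p_*$ be the stated value of $p$. In both cases $c$ is nondecreasing and vanishes on $[0,p_*]$. For total variation, $c(p_*+x)=x$.

For KL, let $y=c(p_*+x)$ with $x>0$ small, and let $\mathsf h$ be the binary entropy. The KL constraint gives
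$$\delta\ge-\log(1-p_*-x)-\mathsf h(y)-Cy\ge\delta+x-\mathsf h(y)-Cy .$$
Hence $y\ge c_0x/\log(1/x)$ for some $c_0>0$.

By the central limit theorem, with probability bounded below for large $k$, the first half has mean at least $p_*+2^{-k/2}$ while the whole block has mean at most $p_*$. In both cases, therefore, $\mathbb ED_k^2\ge c_1 2^{-k}/k^2$. By the Cauchy–Schwarz inequality, the product of the two sums in (2) is at least
$$\Big(\sum_k\sqrt{2^k\,\mathbb ED_k^2}\Big)^2=\infty .$$

*Part 2.* An estimator of $c(p)$, fed the indicators $\mathbb 1\{X_i>0\}$ with $X_i\sim\mathcal N(\theta,1)$, estimates $c(\Phi(\theta))$. Bounded variance and cost near $\delta$ would make $(p-\delta)_+$ differentiable at $\delta$, by Lemma C.2. This is false.

*Part 3.* Enumerate the rationals in $(0,1)$ as $a_1,a_2,\dots$, and set
$$c(p)=\sum_m2^{-m}(p-a_m)_+,\qquad\mathcal U(p)=[c(p),1].$$
This rule is convex and contains $p$. Its robust value $c$ has a kink at every rational in $(0,1)$.

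Suppose an unbiased estimator had finite variance and finite expected cost everywhere, and transfer it to Gaussian samples as in part 2. The sets on which (8) holds with $q=2$ and $M=1,2,\dots$ are closed and cover $\mathbb R$. By Baire's theorem, one of them contains an interval. Lemma C.2 then makes $c$ differentiable on an interval, a contradiction. □
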